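\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\An}{\mathrm{An}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\idgen}{\textup{ID-GEN}}
\newcommand{\idcgen}{\textup{IDC-GEN}}
\newcommand{\train}{\texttt{Train}}

\title{A Short Proof that Conditional Generative Models\\ Sample Every Identifiable Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formulas for causal effects involve sums and ratios that cannot be evaluated for high-dimensional variables. The algorithms \idgen{} and \idcgen{} of Rahman, Jordan and Kocaoglu avoid them by training conditional generative models, and they sample from every identifiable interventional distribution, conditional or not. The known proof of this theorem rests on the soundness and completeness of the identification algorithms ID and IDC. We give a short direct proof that assumes none of those results. For soundness, we write down the distribution that each trained model learns and observe that the product telescopes. For completeness, we give one explicit pair of strictly positive causal models, which handles conditional and unconditional queries together. The only result we import is Rule~2 of the do-calculus.
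\end{abstract}

\section{Introduction}

A causal effect can be determined by observational data and still be hard to compute. Consider the napkin graph $W_1\to W_2\to X\to Y$ with confounding edges $W_1\leftrightarrow X$ and $W_1\leftrightarrow Y$, in which
\[
P_x(y)=\frac{\sum_{w_1}P(w_1)P(x,y\mid w_1,w_2)}{\sum_{w_1}P(w_1)P(x\mid w_1,w_2)} .
\]
If $W_1$ is an image, neither sum is tractable. One can, however, generate a synthetic dataset in which $W_2$ is randomized, and train on it a model of $Y$ given $W_2$ and $X$. That model samples from $P_x(y)$. Rahman, Jordan and Kocaoglu \cite{RJK} turned this idea into two general algorithms, \idgen{} and \idcgen{}, and proved them sound and complete.

Their proof compares \idgen{}, call by call, with the ID algorithm of Shpitser and Pearl \cite{SPa,SP08}. The comparison takes ten lemmas and three propositions, and the correctness of ID and of its conditional version IDC \cite{SPb} is then cited. Much of the difficulty lies in those citations. In particular, the completeness proofs for conditional queries in \cite{SPb,KEK} start from the unconditional theorem and continue with a long case analysis.

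In this paper we prove the whole theorem directly. Our contributions are the following.
\begin{itemize}
\item We prove soundness without reference to ID. Every model that \idgen{} trains, on real or synthetic data, samples from one explicit ratio. The ratios in the final network multiply to the required distribution.
\item We prove completeness for both algorithms by a single construction with no case analysis. It places a sign on each edge of a subgraph, so that the effect of an intervention depends only on connected components. One elementary identity computes all the distributions involved.
\end{itemize}

\section{Background}

\textbf{Graphs.} Let $G$ be an acyclic directed mixed graph (ADMG) whose vertices $V=\{1,\dots,n\}$ are numbered in a topological order. For $Y\subseteq T\subseteq V$, let $\An_T(Y)$ be the set of ancestors of $Y$ in the induced graph $G[T]$, including $Y$. A set $A\subseteq T$ is \emph{ancestral in $T$} if $\An_T(A)=A$. The \emph{c-components} of $T$ are the connected components of the bidirected part of $G[T]$, and $C(T)$ denotes their set. We write $T_{\le i}=\{j\in T:j\le i\}$, and similarly $T_{<i}$.

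\medskip\noindent
\textbf{Structural causal models.} In a semi-Markovian structural causal model (SCM) with graph $G$, each bidirected edge carries a latent variable. The variable at $i$ is a function of its parents, the latents on the edges at $i$, and private noise. The function may ignore some arguments. All latents and noises are independent. Let $p_i$ be the law of the variable at $i$ given its parents and the latents $U$. An intervention removes the mechanisms of the variables that it sets. Hence the law of $T$ when all other variables are set is
\begin{equation}\label{eq:Q}
Q[T](v)=\E_U\prod_{i\in T}p_i(v_i\mid v_{\Pa(i)},U).
\end{equation}
In particular $Q[V]=P$, $Q[V\setminus X]=P_x$ and $Q[\emptyset]=1$. The function $Q[T]$ involves only the coordinates of $T$ and its parents. By \eqref{eq:Q}, it is strictly positive if $P$ is.

As in \cite{RJK}, we use the notation of discrete variables. If the $p_i$ are densities, read sums as integrals and identities as holding almost everywhere, and draw any ``arbitrary value'' below from a density.

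\medskip\noindent
\textbf{Identifiability.} Let $X,Y,Z$ be disjoint, with $Y\ne\emptyset$. The query $P_x(y\mid z)$ is \emph{identifiable} in $G$ if any two SCMs with graph $G$ and the same strictly positive $P$ agree on it. As usual \cite{SPb,KEK}, this is a property of $G,X,Y,Z$, and the state spaces are not prescribed. Unconditional queries have $Z=\emptyset$.

\medskip\noindent
\textbf{Rule 2.} A path is \emph{open} given a set $B$ if its interior non-colliders lie outside $B$ and its colliders are ancestors of $B$. For $\alpha\in Z$, form $G_{\overline X\underline\alpha}$ by deleting the edges with an arrowhead in $X$ and the directed edges out of $\alpha$. Call $\alpha$ \emph{movable} if this graph has no path from $\alpha$ to $Y$ that is open given $X\cup(Z\setminus\{\alpha\})$. Rule~2 of the do-calculus \cite{Pearl} states that, for movable $\alpha$ and strictly positive $P$,
\[
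P_x(y\mid z)=P_{x,z_\alpha}(y\mid z_{Z\setminus\{\alpha\}}).
\]

\section{\idgen{} and \idcgen{}: sampling with generative models}

We restate the algorithms of \cite{RJK}. A call of \idgen{} has a current vertex set $T$, disjoint sets $Y,X\subseteq T$, and a dataset $\data$. The columns of $\data$ are $T$ and a set $\hat X$ of previously randomized variables outside $T$. In the first call, $T=V$ and $\data$ is the observational dataset.

For $A\subseteq T$, the routine $\train(A,\data)$ fits, for each $i\in A$, a generative model $M_i$ of column $i$ given all earlier columns of $\data$. A set of such models is a \emph{sampling network}, in which the output of $M_j$ feeds every model that has $j$ as an input.\footnote{\train{} is \texttt{ConditionalGMs} in \cite{RJK}, the union in Step~4 is \texttt{MergeNetwork}, and Step~7 is \texttt{Update}. The auxiliary graph $\hat G$ of \cite{RJK} serves to order the columns, and our numbering is a topological order of it. Where the pseudo-code of \cite{RJK} differs from its proofs, we follow the proofs: Step~1 trains all of $T$, and Step~2 keeps the columns $\hat X$.}

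\medskip\noindent
\textbf{Algorithm $\idgen(Y,X,T,\data)$.} Put $R=T\setminus X$ and execute the first step that applies.
\begin{enumerate}
\item If $X=\emptyset$, return $\train(T,\data)$.
\item If $A=\An_T(Y)\ne T$, delete the columns $T\setminus A$ to get $\data'$, and return $\idgen(Y,X\cap A,A,\data')$.
\item If $W=R\setminus\An_R(Y)\neq\emptyset$, return $\idgen(Y,X\cup W,T,\data)$.
\item If $|C(R)|\ge2$, return the union of the networks $\idgen(S,T\setminus S,T,\data)$ over $S\in C(R)$.
\end{enumerate}
From here on, $R$ has one c-component. Let $S'$ be the member of $C(T)$ that contains $R$.
\begin{enumerate}\setcounter{enumi}{4}
\item If $S'=T$, the algorithm \emph{fails}.
\item If $S'=R$, return $\train(R,\data)$.
\item Otherwise build a dataset $\data'$ with the same columns. Draw the columns outside $S'$ from any strictly positive law, and generate those in $S'$ with the models $\train(S',\data)$. Return $\idgen(Y,X\cap S',S',\data')$.
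\end{enumerate}
To sample from the final network, set $X=x$ and give arbitrary values to any other inputs that have no model. Run the models in increasing order with independent noise, and keep $Y$.

\medskip\noindent
\textbf{Algorithm \idcgen{}.} While $Z$ has a movable vertex, transfer one such vertex to $X$. Then run \idgen{} with target $Y\cup Z$ and intervention set $X$, and fail if it fails. Use its network to generate rows $(x,y,z)$, with $x$ drawn from a strictly positive law. Return a model of $Y$ given $(X,Z)$ trained on these rows.

\begin{theorem}[main theorem of \cite{RJK}]\label{thm:main}
Assume that (i) the SCM is semi-Markovian, (ii) its ADMG $G$ is given, (iii) $P$ is strictly positive, and (iv) each trained model samples exactly from the conditional law that it is trained to learn. Then \idgen{} and \idcgen{} are sound and complete. That is, they terminate; their outputs sample from $P_x(y)$ and $P_x(y\mid z)$, respectively; and they fail only on queries that are not identifiable.
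\end{theorem}

Section~\ref{sec:theory} proves this for \idgen{}, and Section~\ref{sec:cond} for \idcgen{}. Assumptions (i)--(iv) hold throughout.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Soundness: a telescoping product}

For $i\in T$ define
\begin{equation}\label{eq:q}
q_i^T=\frac{Q[T_{\le i}]}{Q[T_{<i}]},\qquad\text{so that}\qquad \prod_{i\in T}q_i^T=Q[T].
\end{equation}
We need two facts due to Tian and Pearl \cite{TP,Tian02}.

\begin{lemma}\label{lem:Q}
\textup{(a)} If $A$ is ancestral in $T$, then $\sum_{v_{T\setminus A}}Q[T]=Q[A]$.
\textup{(b)} If $i\in S\in C(T)$, then $q_i^T=q_i^S$.
\end{lemma}

\begin{proof}
(a) Sum inside the expectation in \eqref{eq:Q}, largest vertex first. When $v_j$ is summed, no factor of a child of $j$ remains, so $p_j$ sums to one.

(b) The factors of $S$ and those of $T\setminus S$ share no latent. Hence $Q[T_{\le i}]=Q[S_{\le i}]\,Q[T_{<i}\setminus S]$ and $Q[T_{<i}]=Q[S_{<i}]\,Q[T_{<i}\setminus S]$. Divide.
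\end{proof}

\begin{lemma}[what the models learn]\label{lem:learn}
In every call, the rows of $\data$ have law $r(\hat x)\,Q[T](v)$ for some strictly positive law $r$. A model $M_i$ trained on these rows samples from $q_i^T$.
\end{lemma}

\begin{proof}
The first assertion implies the second. Summing out the columns of $T$ after $i$ turns $Q[T]$ into $Q[T_{\le i}]$, by Lemma~\ref{lem:Q}(a). This involves no coordinate after $i$, so summing out the later columns of $\hat X$ only replaces $r$ by a marginal $r'$. Thus the columns up to $i$ have law $r'Q[T_{\le i}]$. Summing out $v_i$ gives $r'Q[T_{<i}]$, and the ratio is $q_i^T$.

The first assertion holds initially, since $P=Q[V]$. Only Steps~2 and~7 change $T$ or $\data$. Step~2 preserves the assertion by Lemma~\ref{lem:Q}(a). In Step~7 the columns $S'$ are generated from the others with law $\prod_{i\in S'}q_i^T$, which is $Q[S']$ by Lemma~\ref{lem:Q}(b) and \eqref{eq:q}.
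\end{proof}

\begin{theorem}[\idgen{} soundness]\label{thm:sound}
\idgen{} terminates. Unless it fails, its network samples from $P_x(y)$.
\end{theorem}

\begin{proof}
Each recursive call lowers $|T|+|R|$, so the algorithm terminates. We show by induction that a successful call returns samplers for exactly $\{q_i^D:i\in D\}$, where $D$ is some set that contains $Y$ and is ancestral in $R$.
\begin{itemize}
\item \textbf{Steps 1 and 6.} Take $D=R$, by Lemmas~\ref{lem:learn} and~\ref{lem:Q}(b).
\item \textbf{Step 4.} In the call for $S$, both $Y$ and $R$ become $S$, so that call returns $\{q_i^S:i\in S\}$. By Lemma~\ref{lem:Q}(b), the union is $\{q_i^R:i\in R\}$. Take $D=R$.
\item \textbf{Steps 2, 3 and 7.} These keep $Y$ and replace $R$ by $R\cap\An_T(Y)$, $\An_R(Y)$ and $R$, respectively. Each is ancestral in $R$, so the set $D$ of the inner call works.
\end{itemize}
By \eqref{eq:q}, the final network generates $v_D$ with law $Q[D]$. Here $D$ is ancestral in $V\setminus X$. So $Q[D]$ does not involve the arbitrary inputs, and by Lemma~\ref{lem:Q}(a) it is the marginal of $P_x$ on $D\supseteq Y$.
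\end{proof}

\subsection{Completeness: one sign per edge}

A failure exhibits the structure that Shpitser and Pearl call a hedge \cite{SPa}.

\begin{lemma}[failure]\label{lem:fail}
Suppose that \idgen{} fails on $P_x(y)$, and let $D=\An_{V\setminus X}(Y)$. Then there are $S\in C(D)$ and $T\supseteq S$ such that $T$ has one c-component, every vertex of $T\setminus S$ has a child in $T$, and $T\cap X\ne\emptyset$.
\end{lemma}

\begin{proof}
Follow the set $\An_R(Y)$ down the recursion. It starts as $D$ and is unchanged by Steps~2, 3 and~7. It equals $R$ in any call that gets past Step~3, so Step~4 replaces it by one of its c-components. Hence it is always $D$ or a member of $C(D)$.

Take $T$ and $S=R$ from the failing call. Both have one c-component, so $S\in C(D)$. Since Step~1 did not apply, $T\ne S$. Since Step~2 did not apply, every vertex of $T$ has a directed path to $S$ inside $T$. If $T$ avoided the original set $X$, these paths would give $T\subseteq D$, contradicting the maximality of $S$.
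\end{proof}

A \emph{fair sign} is a uniform element of $\{-1,1\}$.

\begin{lemma}[parity identity]\label{lem:parity}
Put independent fair signs $s_e$ on the edges of a finite loopless multigraph, and real weights $w_i$ on its vertices. Then
\[
\E\prod_i\Bigl(1+w_i\prod_{e\ni i}s_e\Bigr)=\prod_K\Bigl(1+\prod_{i\in K}w_i\Bigr),
\]
where $K$ ranges over the connected components.
\end{lemma}

\begin{proof}
Expand the left side. The term of a vertex set $A$ is $\prod_{i\in A}w_i$ times the signs of the edges with exactly one end in $A$. Its mean is zero if there is such an edge. The remaining sets $A$ are the unions of components, and their terms sum to the right side.
\end{proof}

We allow a conditioning set in the construction, so that it also serves Section~\ref{sec:cond}.

\begin{proposition}[two models]\label{prop:two}
Let $D=\An_{V\setminus X}(Y\cup Z)$, and let $H$ be $G[D]$ without the directed edges out of $Z$. Suppose that \idgen{} fails on $P_x(y,z)$, and that every vertex of $Z$ is connected to $Y$ in $H$, ignoring orientations. Then $P_x(y\mid z)$ is not identifiable.
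\end{proposition}

\begin{proof}
Take $S$ and $T$ from Lemma~\ref{lem:fail}, applied to the target $Y\cup Z$. For each $j\in T\setminus S$ choose a child $c(j)\in T$. Every vertex of $D$ has a directed path to $Y\cup Z$ in $G[D]$, and a shortest one lies in $H$. Hence every component of $H$ meets $Y$, and every vertex of $D\setminus(Y\cup Z)$ is the tail of a directed edge of $H$.

\medskip\noindent
\textbf{The variables.} Each observed variable is a tuple of signs. Vertex $i$ holds
\begin{itemize}
\item a sign $s_e$ for each directed edge $e$ of $H$ with tail $i$;
\item a sign $b_i$ if $i\in Y\cup Z$ (for other vertices we put $b_i=1$);
\item a sign $a_i$ if $i\in T\setminus S$.
\end{itemize}
A vertex that holds nothing is constant. The latents are independent fair signs: $s_e$ on each bidirected edge of $H$, and $t_e$ on each bidirected edge of $G[T]$. An edge in both graphs carries both signs. Define
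\[
\lambda_i=\frac{b_i}{2}\prod_{\substack{e\ni i\\ \text{directed}}}s_e,\qquad
\sigma_i=\prod_{\substack{e\ni i\\ \text{bidirected}}}s_e\quad(i\in D),\qquad
\tau_i=\prod_{j:\,c(j)=i}a_j\ \prod_{e\ni i}t_e\quad(i\in T).
\]
The products of $s_e$ run over edges of $H$, and $\lambda_i$ includes both incoming and outgoing edges. All three quantities involve only $i$, its parents and the latents at $i$.

\medskip\noindent
\textbf{The mechanisms.} We give densities relative to the uniform law on the signs concerned.
\begin{itemize}
\item In model 1, each $a_j$ is a fresh fair sign, and each $i\in D$ draws its $s$- and $b$-signs with density $1+\lambda_i\sigma_i$.
\item Model 2 makes two changes. It sets $a_j=\tau_j$, which has density $1+a_j\tau_j$. Also, each $i\in S$ uses $1+\lambda_i\tau_i$ in place of $1+\lambda_i\sigma_i$.
\end{itemize}
The functions $1\pm\lambda_i$ are densities because $|\lambda_i|=\frac12$ and each $i\in D$ holds at least one $s$- or $b$-sign, whose reversal negates $\lambda_i$. So both models are SCMs with graph $G$. Given the latents, their joint densities are $FF_1$ and $FF_2$, where
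\[
F=\prod_{i\in D\setminus S}(1+\lambda_i\sigma_i),\qquad
F_1=\prod_{i\in S}(1+\lambda_i\sigma_i),\qquad
F_2=\prod_{i\in S}(1+\lambda_i\tau_i)\prod_{j\in T\setminus S}(1+a_j\tau_j).
\]

\medskip\noindent
\textbf{The observational laws agree.} Since $S\in C(D)$, the product $F$ shares no latent sign with $F_1$ or $F_2$. Apply Lemma~\ref{lem:parity} to the bidirected edges of $S$ and to those of $T$. Both graphs are connected, and each $a_j$ occurs in $F_2$ once at $j$ and once at $c(j)$. Therefore
\[
\E_U F_2=1+\prod_{i\in S}\lambda_i\prod_{j\in T\setminus S}a_j^2=1+\prod_{i\in S}\lambda_i=\E_U F_1 .
\]
The two models thus have the same $P$. It is strictly positive, since every factor of $FF_1$ is at least $\frac12$.

\medskip\noindent
\textbf{The queries differ.} Fix any $x$. The intervention removes no factor of $F$ or $F_1$, since $D\cap X=\emptyset$. It removes at least one factor of $F_2$, since $T\cap X\neq\emptyset$. Removing a factor amounts to giving it weight zero in Lemma~\ref{lem:parity}, so the rest of $F_2$ averages to $1$. The interventional densities are therefore $\E_U[FF_1]$ and $\E_U[F]$. Neither involves any $a_j$.

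Now average over the observed signs $s_e$ as well. None of them belongs to $Z$, because $H$ has no directed edge out of $Z$. Since $\lambda_i\sigma_i=\frac{b_i}{2}\prod_{e\ni i}s_e$, Lemma~\ref{lem:parity} applies to the whole of $H$. The weights are $b_i/2$, except that they are zero on $S$ in model~2. Let $K_0$ be the component of $H$ containing $S$. The densities of $(b_Y,z)$ in the two models are
\[
\prod_K\Bigl(1+\prod_{i\in K}\frac{b_i}{2}\Bigr)
\qquad\text{and}\qquad
\prod_{K\ne K_0}\Bigl(1+\prod_{i\in K}\frac{b_i}{2}\Bigr).
\]
If the models agreed on $P_x(y\mid z)$, the ratio of these densities would depend on $z$ alone. But the ratio is $1+\prod_{i\in K_0}(b_i/2)$, which changes when we reverse $b_i$ at one vertex of $K_0\cap Y$.
\end{proof}

\begin{theorem}[\idgen{} completeness]\label{thm:complete}
If \idgen{} fails on $P_x(y)$, then $P_x(y)$ is not identifiable.
\end{theorem}

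\begin{proof}
Take $Z=\emptyset$ in Proposition~\ref{prop:two}.
\end{proof}

\section{Conditional interventional sampling}\label{sec:cond}

\begin{theorem}\label{thm:cond}
\idcgen{} is sound and complete.
\end{theorem}

\begin{proof}
There are at most $|Z|$ transfers, and by Rule~2 each preserves the query in every strictly positive SCM. So we may assume that no vertex of $Z$ is movable.

If \idgen{} succeeds, Theorem~\ref{thm:sound} shows that the generated rows have law $r(x)P_x(y,z)$ with $r>0$. The last model therefore samples from $P_x(y\mid z)$.

If \idgen{} fails, it suffices to check the connectivity hypothesis of Proposition~\ref{prop:two}. Each $\alpha\in Z$ has a path to $Y$ in $G_{\overline X\underline\alpha}$ that is open given $X\cup(Z\setminus\{\alpha\})$. That graph has no arrowhead in $X$. Hence the path avoids $X$, and its colliders lie in $\An_{V\setminus X}(Z)\subseteq D$. Every vertex of a path is an ancestor, along the path, of a collider or an endpoint, so the whole path lies in $D$. It uses no directed edge out of $Z$: those out of $\alpha$ were deleted, and a tail in $Z\setminus\{\alpha\}$ would block it. So the path lies in $H$.
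\end{proof}

Theorems~\ref{thm:sound}, \ref{thm:complete} and~\ref{thm:cond} together prove Theorem~\ref{thm:main}.

\section{Related work}

The algorithms and Theorem~\ref{thm:main} are due to Rahman, Jordan and Kocaoglu \cite{RJK}, as is the idea of merging networks along one topological order. The first assertion of Lemma~\ref{lem:learn} corresponds to their invariant for the dataset. The functions $Q[T]$, the ratios \eqref{eq:q} and Lemma~\ref{lem:Q} come from Tian and Pearl \cite{TP,Tian02}. Bhattacharyya et al.\ \cite{BGKRV} also build interventional samplers from the c-component factorization, for finite alphabets. Lodato, Hiranandani and Iyer \cite{LHI} describe the possible runs of ID by tracking the set that we call $R$. They take the correctness of ID as known.

Completeness for unconditional identification was proved by Shpitser and Pearl \cite{SPa} and by Huang and Valtorta \cite{HV}. We take from \cite{SPa} the hedge, and the idea of comparing a parity model on $T$ with one in which $S$ ignores the rest of $T$. Enlarging state spaces to carry a discrepancy to a descendant is also a known device \cite{HV}. Lemma~\ref{lem:parity} is a standard character expansion, of the kind used in high-temperature expansions. Placing variables on edges and factors on vertices is familiar from Forney's normal graphs \cite{Forney}.

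For conditional queries, Tian \cite{Tian04} groups the factors $Q[S]$ by the summation variables they share, which is close to taking components of $H$. Shpitser and Pearl \cite{SPb} prove completeness by attaching a back-door path to a hedge and working through a list of inductive cases. They do not require strict positivity. Kivva, Etesami and Kiyavash \cite{KEK} do require it, in a more general setting that allows experimental data. Their proof uses the unconditional theorem and has two cases, the second with three subcases. In Proposition~\ref{prop:two} each edge of $H$ has its own sign, separate from the signs of the hedge. It therefore does not matter how the paths to $Y$ meet one another or re-enter $T$, and no cases arise. The price is that our counterexamples have tuples of bits as variables, where those of \cite{SPa,SPb} have single bits.

\section{Conclusion}

We proved the soundness and completeness of \idgen{} and \idcgen{} from the definition of an SCM and Rule~2. Soundness follows from the telescoping product \eqref{eq:q}, and completeness from three applications of the parity identity. Like the original theorem, the result assumes exact generative models and a known graph. It does not bound the error caused by imperfect training.

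\begin{thebibliography}{99}

\bibitem{BGKRV} A.~Bhattacharyya, S.~Gayen, S.~Kandasamy, V.~Raval and N.~V. Vinodchandran. Efficient interventional distribution learning in the PAC framework. In \emph{AISTATS}, 2022.

\bibitem{Forney} G.~D. Forney, Jr. Codes on graphs: normal realizations. \emph{IEEE Transactions on Information Theory}, 47(2):520--548, 2001.

\bibitem{HV} Y.~Huang and M.~Valtorta. Identifiability in causal Bayesian networks: a sound and complete algorithm. In \emph{AAAI}, 2006.

\bibitem{KEK} Y.~Kivva, J.~Etesami and N.~Kiyavash. On identifiability of conditional causal effects. In \emph{UAI}, 2023. arXiv:2306.11755.

\bibitem{LHI} I.~Lodato, S.~Hiranandani and A.~V. Iyer. On the trajectories of the ID algorithm. arXiv:2611.25877, 2026.

\bibitem{Pearl} J.~Pearl. Causal diagrams for empirical research. \emph{Biometrika}, 82(4):669--688, 1995.

\bibitem{RJK} M.~M. Rahman, M.~Jordan and M.~Kocaoglu. Conditional generative models are sufficient to sample from any causal effect estimand. In \emph{NeurIPS}, 2024. arXiv:2402.07419.

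\bibitem{SPa} I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, pages 1219--1226, 2006.

\bibitem{SPb} I.~Shpitser and J.~Pearl. Identification of conditional interventional distributions. In \emph{UAI}, 2006. arXiv:1206.6876.

\bibitem{SP08} I.~Shpitser and J.~Pearl. Complete identification methods for the causal hierarchy. \emph{Journal of Machine Learning Research}, 9:1941--1979, 2008.

\bibitem{Tian02} J.~Tian. \emph{Studies in Causal Reasoning and Learning}. PhD thesis, University of California, Los Angeles, 2002.

\bibitem{Tian04} J.~Tian. Identifying conditional causal effects. In \emph{UAI}, 2004. arXiv:1207.4161.

\bibitem{TP} J.~Tian and J.~Pearl. A general identification condition for causal effects. In \emph{AAAI}, pages 567--573, 2002.

\end{thebibliography}

\end{document}
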